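# A ceiling for risk-filtered Concept Sets: sharp limits of rejection sampling in Gaussian linear concept bottleneck models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz Luyten and van der Schaar build the concept set of a concept bottleneck model (CBM) by drawing proposals from a sampler and keeping those that lower the risk. We determine how much this filter can achieve with standard Gaussian inputs, noiseless linear labels, a least-squares probe trained on $n$ examples, and exactly evaluated risks. Our main lower bounds hold for samplers of *diversity* $D>n$. These include all mixtures of centered Gaussians of effective rank at least $D$, even when chosen adaptively with knowledge of the target.

However many proposals are drawn, the expected risk is at least $(1-n/D)^2$ times that of the zero predictor. For integer $D$ we find the exact maximum of the expected log-improvement. It is attained, for scalar labels, by isotropic noise in a $D$-dimensional subspace containing the target. On that instance, with $n/D\to\nu\in(0,1)$ and $M=n^{1+a}$ proposals for fixed $a>0$, the best additive acceptance margin gives risk $\Theta(1/\log M)$. A relative margin gives polynomially small risk with high probability, and its exponent is optimal among sequential rules that keep at most $n-2$ concepts. The main tool is a sharp comparison between the overshoot of a random Rayleigh quotient and that of a Beta variable.

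## 1 Introduction

A CBM [2] predicts from a list of concept scores, so its accuracy depends on how the list is chosen. Ruiz Luyten and van der Schaar [1] argue that a good concept set is small and has low misspecification, and they turn this principle into a rejection sampler. A language model proposes a concept, which is kept if the estimated risk falls by more than a margin $R_m$. They set $R_m=0$.

Every accepted concept improves the model, so one might expect that a sampler able to span the target only needs to run for long enough. However, each concept uses up one of the roughly $n$ degrees of freedom that the probe can afford, and a typical accepted concept barely pays for it. The filter can therefore exhaust its budget while gaining very little.

We study this effect for Gaussian inputs, noiseless linear labels, a least-squares probe and exact risks, normalized so that the zero predictor has risk 1. We ask two questions.

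1. **How far can more proposals or a better sampler improve the filter?** Among samplers of diversity $D>n$, the expected risk cannot fall below $(1-n/D)^2$. If $D=2n$, it stays at least $1/4$, even when the proposals span the target.
2. **How far can a better acceptance rule improve it?** Consider isotropic proposals and scalar labels, with $n$ proportional to $D$ and $M=n^{1+a}$ proposals. Tuning $R_m$ gains only a logarithmic factor, whereas a relative margin gains a power of $M$.

Section 3 defines the model and the samplers. Section 4 gives the lower bounds, Section 5 gives rules that attain them, and Section 6 compares the rules. Proofs are in Appendix A.

**Contributions.**

1. **An exact ceiling.** We bound the zero-margin filter for every $D$-diverse sampler, number of outputs and number of proposals. The bound is attained for all integers $3\le n<D\le d$, where $d$ is the input dimension (Theorem 1).
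2. **Limits of other rules.** For the same samplers we bound every additive margin and every sequential rule that keeps at most $n-2$ concepts (Theorems 2 and 3). Both bounds are asymptotically matched on the isotropic instance (Theorem 4).
3. **A case where filtering hurts.** For a sampler of noisy copies of the target, the filter has risk $\Omega(1/n)$, while keeping all of a long stream of proposals gives $O(1/n^2)$ (Proposition 5).

## 2 Related Work

**Concept generation and selection.** Language models are a common source of concept pools, which are then pruned [3, 4]. Recent work also selects concepts by residual pursuit [5]. Sufficiently many random concepts can reproduce the backbone's predictions [6, 7]. These last results concern approximation by unfiltered concepts, and they do not describe a filter run at a fixed sample size.

**Streamwise selection.** The closest algorithmic work is that of Zhou, Foster, Stine and Ungar [8], who test features one at a time and adjust the threshold to control false discoveries. Logarithmic penalties serve a similar purpose in [9]. Our filter sees exact risks and makes no false discoveries, so the margin is needed for a different reason. The idea that the overshoot of accepted candidates governs a selection rule appears in work on the hiring problem [10, 11].

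**Tools.** The risk formula (1) is classical [12, 13]. Our diversity condition is a relaxation of a bounded Stein kernel [14]. Lemma 1 adapts the computation behind the monotonicity formula for stationary generalized varifolds [17]. Lemma 2 uses the Stein equation of the Beta law [15], in the spirit of the tail comparisons of Eden and Viens [16].

**What is added here.** We know of no earlier bound on the risk of the set returned by the filter of [1]. Upper tail bounds alone cannot supply one that is uniform in the number of proposals, because the filter conditions on arbitrarily rare events. Our comparison holds conditionally at every threshold and is exact for isotropic proposals.

## 3 What is a concept sampler?

**The model.** Let $x\sim N(0,I_d)$ and $y=\omega x$, where $\omega\in\mathbb R^{\ell\times d}$ and $\|\omega\|_F=1$. The $n\ge3$ training inputs are the columns of $X$, and $Y=\omega X$. A concept set $\mathcal C$ is a finite list of vectors in $\mathbb R^d$, stacked as the rows of $C$. Its risk and misspecification are

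$$
\mathcal R(\mathcal C)=\mathbb E_X\|Y(CX)^\dagger C-\omega\|_F^2,\qquad \varepsilon(\mathcal C)=\|\omega Q\|_F^2,
$$

where $Q$ projects onto the orthogonal complement of the concepts' span. If that span has dimension $k\le n-2$, then

$$
\mathcal R(\mathcal C)=\varepsilon(\mathcal C)\,\frac{n-1}{n-k-1}.\tag{1}
$$

If $k=n-1$ and $\varepsilon>0$, the risk is infinite. For $n\le d$, the baseline without a bottleneck has risk $1-n/d$.

Formula (1) differs from Theorem 1 of [1]. The proof there replaces $(CX)^\dagger$ by $X^\dagger C^\dagger$, which amounts to fitting on the full input and projecting afterwards. For scalar labels and the single concept $\omega^\top$, the bottleneck has zero risk, while that theorem gives a positive value whenever $n<d$. We use the risk of the bottleneck itself.

**The filter.** Start from the empty set and inspect $M\le\infty$ proposals. Keep a proposal $c$ if

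$$
\mathcal R(\mathcal C\cup\{c\})<\mathcal R(\mathcal C)-R_m.\tag{2}
$$

Write $\mathcal R_{\rm out}$ for the risk of the final set. This is the rule of [1, Section 5.2 and footnote 4], with the sign taken from its verbal description and with exact risks in place of estimates. We omit its entropy test, since all unit concepts have the same score distribution here. We also omit its early stopping, which can only raise $\mathcal R_{\rm out}$.

**The sampler.** Some restriction is needed, since a sampler could simply propose the target.

**Definition 1 (Diversity).** *A random vector $c$ is $D$-diverse if there is a jointly distributed symmetric matrix $T$, with $0\preceq T\preceq I$ and $\operatorname{tr}T\ge D$ almost surely, such that*

$$
\mathbb E\langle T,\nabla\phi(c)\rangle=0
$$

*for every $C^1$ vector field $\phi$ with bounded Jacobian and $\langle z,\phi(z)\rangle\equiv0$. A sampler is $D$-diverse if each proposal is $D$-diverse conditionally on the past. Its law may depend on $\omega$ and on the whole history.*

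The definition covers the following cases.

- **Gaussians.** Let $c\sim N(0,S)$ have effective rank $\operatorname{tr}S/\|S\|\ge D$. Stein's identity $\mathbb E\langle c,\phi(c)\rangle=\mathbb E\langle S,\nabla\phi(c)\rangle$ shows that $T=S/\|S\|$ works.
- **Noisy strongly log-concave vectors.** Let $b$ be centered with density $e^{-V}$ and $\nabla^2V\succeq I/\lambda$. By [14, Corollary 2.4], Stein's identity holds for $b$ with a matrix $0\preceq S(b)\preceq\lambda I$ in place of $S$. Adding independent $N(0,\sigma^2I)$ noise gives diversity $d\sigma^2/(\lambda+\sigma^2)$, with $T=(S(b)+\sigma^2I)/(\lambda+\sigma^2)$.
- **Mixtures.** Mixtures of such $D$-diverse laws, for example one per prompt, are $D$-diverse.

Normalizing the proposals does not affect the filter, because (1) depends only on their span.

We call the following the **isotropic instance**: labels are scalar, $D\le d$ is an integer, and proposals are independent standard Gaussians in a $D$-dimensional subspace containing $\omega^\top$.

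## 4 Theoretical results

In Theorems 1–4 we work in the model of Section 3, assume $3\le n<D$, and put

$$
\kappa=2\log\frac{D}{D-n},\qquad g_k=\log\frac{n-k-1}{n-k-2}\quad(0\le k\le n-3).
$$

By (1), $g_k$ is the price in log-risk of the $(k+1)$th concept. For real $s>1$, let $B_s\sim\mathrm{Beta}(\frac12,\frac{s-1}2)$ and define

$$
G_s=-\log(1-B_s),\qquad m_s(g)=\mathbb E[G_s-g\mid G_s>g].
$$

**Theorem 1 (Exact ceiling).** *For every $D$-diverse sampler and every $M\le\infty$, the filter with $R_m=0$ satisfies*

$$
\mathbb E\log\frac1{\mathcal R_{\rm out}}\le\Lambda(n,D):=\sum_{k=0}^{n-3}m_{D-k}(g_k).
$$

*Equality holds on the isotropic instance with $M=\infty$. Moreover,*

$$
\log\frac{D+n-1}{D-n+3}\le\Lambda(n,D)\le\kappa,
\qquad\text{and hence}\qquad
\mathbb E\,\mathcal R_{\rm out}\ge\Big(1-\frac nD\Big)^2.
$$

At a given integer diversity, no adaptive strategy gains more in expected log-risk than isotropic noise in the right subspace. The two estimates of $\Lambda$ have ratio tending to 1 when $n\to\infty$ and $n/D\to0$, so the factor 2 in $\kappa$ cannot be lowered.

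The reason for the ceiling is that a proposal is kept when it lowers $\log\varepsilon$ by more than $g_k$, and only the excess over $g_k$ improves the risk. We show that this excess has conditional mean at most $2/(D-k-1)$, however unlikely acceptance is.

A positive margin helps, but slowly.

**Theorem 2 (Additive margins).** *For every $D$-diverse sampler, every $R_m\ge0$ and every finite $M\ge1$, the filter satisfies*

$$
\mathbb E\,\mathcal R_{\rm out}\ge\frac{(1-n/D)^4}{2e^\gamma(1+n\gamma)},
\qquad \gamma=\frac{2\log(2eM)}{D-n}.
$$

When $n/D\to\nu\in(0,1)$ and $M$ grows polynomially in $n$, this is $\Omega(1/\log M)$, uniformly in $R_m$. A small margin wastes degrees of freedom at the start, and a large one becomes unattainable once the risk has fallen.

### 4.1 Effect of arbitrary selection rules

Call a rule *sequential* if it never discards a kept concept and chooses each new one among the proposals drawn since its previous choice. It may know $\omega$. All threshold filters are sequential, and so is choosing the best concept from each fresh batch.

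**Theorem 3 (General rules).** *Let the sampler be $D$-diverse and $n\le M<\infty$.*

*(a) Every sequential rule that keeps at most $n-2$ concepts satisfies*

$$
\mathbb E\log\frac1{\mathcal R_{\rm out}}\le\kappa\log\frac Mn+\frac{2n}{D-n}.
$$

*(b) If the proposals are i.i.d., then for every $\eta\in(0,1)$ the best subset of at most $n-2$ proposals satisfies*

$$
\mathbb E\log\frac1{\mathcal R_{\rm out}}\le\frac{2n}{(1-\eta)(D-n)}\log\frac{eM}{\eta n}.
$$

## 5 Concept set generation with a relative margin

Let $L=\log(M/n)$. When the current set has $k$ concepts, replace (2) by

$$
\mathcal R(\mathcal C\cup\{c\})<\mathcal R(\mathcal C)\exp\Big(-\frac{2(L-2\sqrt L)}{D-k-1}\Big).\tag{3}
$$

This rule uses the same risk evaluations as the original filter.

**Theorem 4 (Attainability).** *Consider the isotropic instance with $n\to\infty$, $n/D\to\nu\in(0,1)$ and $L\to\infty$.*

*(a) Rule (3) gives $\log(1/\mathcal R_{\rm out})\ge(1-o(1))\kappa L$ with probability tending to 1. Its expected log-improvement is $(1+o(1))\kappa L$, matching Theorem 3(a).*

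*(b) If also $L\le D$, rule (2) with $R_m=2/n$ gives $\mathbb E\,\mathcal R_{\rm out}=O(1/L)$.*

### 5.1 When the filter should be skipped

The filter cannot cross the infinite risk at $n-1$ concepts, so it never reaches large redundant sets. The next example shows that this matters. It is analyzed directly and does not use Definition 1.

**Proposition 5.** *In the model of Section 3, let labels be scalar, $n\ge5$ and $d>M$. Let the proposals be $c_t=a_t\omega^\top+e_t$, where the $e_t$ are orthonormal and orthogonal to $\omega^\top$, and the $a_t$ are i.i.d. $N(0,\alpha)$ with $\alpha>0$. For every $M$, the filter with $R_m=0$ has*

$$
\mathbb E\,\mathcal R_{\rm out}\ge\frac1{1+\alpha n}.
$$

*Keeping every proposal gives*

$$
\lim_{M\to\infty}\mathbb E\,\mathcal R(\{c_1,\dots,c_M\})\le\frac1{\alpha^2(n-2)(n-4)}.
$$

The second bound is an instance of the known implicit regularization by many noisy features [19]. The new part is the bound for the filter.

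## 6 Comparison of the rules

Take the isotropic instance with $D=d$, $n/d\to\nu\in(0,1)$ and $M=\lceil n^{1+a}\rceil$ for fixed $a>0$. Theorems 1–4 give the following. The last two rows report the geometric mean $\exp\mathbb E\log\mathcal R_{\rm out}$, and the others report the mean.

| Method | Risk |
|---|---|
| No bottleneck | $1-\nu+o(1)$ |
| Zero margin, even with $M=\infty$ | at least $(1-\nu)^2-o(1)$ |
| Best additive margin | $\Theta(1/\log n)$ |
| Relative margin (3) | $n^{-2a\log(1/(1-\nu))+o(1)}$ |
| Best subset of size at most $n-2$ | at least $n^{-2a\nu/(1-\nu)-o(1)}$ |

For small $\nu$, exhaustive search over such subsets can improve the exponent of (3) by at most a factor $1+O(\nu)$.

The proposals in this table carry no information about the target, so every gain comes from the risk evaluations. A low-sample advantage for a set filtered with abundant labels is therefore not, by itself, evidence that its concepts are meaningful.

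## 7 Conclusion

In the Gaussian linear model with exact risks and a sampler of diversity $D>n$, keeping every concept that lowers the risk has a ceiling that more proposals cannot remove. On the isotropic instance in the proportional regime, a relative margin removes it at the best rate available to sequential rules with at most $n-2$ concepts. Appendix B describes what these results leave open.

## A Proofs for the theoretical results

We first express the effect of one proposal as a Rayleigh quotient. We then bound its overshoot and sum over the accepted concepts.

### A.1 Effect of one proposal

We recall the proof of (1). Let $k\le n-1$, and let $U\in\mathbb R^{k\times d}$ have orthonormal rows spanning the concepts. Almost surely $UX$ has full row rank, so the fitted predictor is $Y(UX)^\dagger U$. Its error is

$$
\omega QX(UX)^\dagger U-\omega Q.
$$

The two terms are orthogonal, and $QX$ is independent of $UX$. The risk is therefore $\varepsilon\,(1+\mathbb E\operatorname{tr}(UXX^\top U^\top)^{-1})$. This inverse Wishart moment equals $k/(n-k-1)$ for $k\le n-2$ and is infinite for $k=n-1$.

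Now fix a set with $\varepsilon>0$ whose span has dimension at most $k\le n-2$. For a proposal $c$, put

$$
A=\frac{Q\omega^\top\omega Q}{\varepsilon},\qquad z=Qc,\qquad
\rho=\frac{z^\top Az}{\|z\|^2},\qquad G=-\log(1-\rho),
$$

with $\rho=0$ if $z=0$. Then $A\succeq0$, $\operatorname{tr}A=1$, and adding $c$ multiplies $\varepsilon$ by $e^{-G}$. We call $G$ the *gain* of $c$.

If the span has dimension exactly $k\le n-3$ and $z\ne0$, then

$$
\mathcal R(\mathcal C\cup\{c\})=\mathcal R(\mathcal C)\,e^{-(G-g_k)}.\tag{4}
$$

If $z=0$, the risk is unchanged and the filter rejects $c$.

### A.2 Overshoot of a diverse proposal

In this subsection $c$ is $D$-diverse, $s=D-k$ and $h=(s-1)/2>0$.

**Lemma 1.** *Let $\psi:[0,1]\to[0,\infty)$ be nondecreasing, Lipschitz and piecewise $C^1$, with $\psi(0)=0$. With $\psi'$ denoting the left derivative,*

$$
\mathbb E\big[(s\rho-1)\psi(\rho)-2\rho(1-\rho)\psi'(\rho)\big]\le0.
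$$

*Proof.* Suppose first that $\psi$ is $C^1$. For $z\ne0$, write

$$
u=z/\|z\|,\qquad \Pi=I-uu^\top,\qquad v=(A-\rho I)u,\qquad \Phi(z)=\psi(\rho)(A-\rho I)z.
$$

Then $\langle z,\Phi(z)\rangle=0$ and $\nabla\rho=2v/\|z\|$, so

$$
\nabla\Phi=\psi(\rho)(A-\rho I-2uv^\top)+2\psi'(\rho)vv^\top.
$$

Since $A=\rho uu^\top+uv^\top+vu^\top+\Pi A\Pi$, the symmetric part of $\nabla\Phi$ is

$$
\psi(\rho)(\Pi A\Pi-\rho\Pi)+2\psi'(\rho)vv^\top.\tag{5}
$$

Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Apply Definition 1 to $\phi(c)=\chi(\|Qc\|/\delta)\,Q\Phi(Qc)$. Its Jacobian is bounded uniformly in $\delta$, because $\Phi$ is homogeneous of degree one. Letting $\delta\to0$ and using dominated convergence,

$$
\mathbb E\big[\langle T',\nabla\Phi(z)\rangle\mathbf 1_{z\ne0}\big]=0,\qquad T'=QTQ.
$$

We have $0\preceq T'\preceq I$, $\operatorname{tr}T'\ge s$ and $A^2\preceq A$. Hence

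$$
\langle T',\Pi A\Pi\rangle\le1-\rho,\qquad
\langle T',\Pi\rangle\ge s-1,\qquad
v^\top T'v\le u^\top A^2u-\rho^2\le\rho(1-\rho).
$$

Insert these bounds in (5), using $\psi,\psi'\ge0$. This gives $0\le\mathbb E[(1-s\rho)\psi(\rho)+2\rho(1-\rho)\psi'(\rho)]$, where the event $z=0$ contributes nothing.

For general $\psi$, extend it by zero to the left and apply the result to $\psi_\delta(t)=\delta^{-1}\int_{t-\delta}^t\psi$. As $\delta\to0$, $\psi_\delta$ and $\psi_\delta'$ converge boundedly to $\psi$ and its left derivative. ∎

**Lemma 2 (Overshoot comparison).** *For every $g>0$,*

$$
\mathbb E(G-g)_+\le m_s(g)\,\mathbb P(G>g).
$$

*In particular, $G$ is finite almost surely.*

*Proof.* Write $B=B_s$, let $f$ be its density, and put

$$
F(t)=-\log(1-t),\qquad \tau=1-e^{-g},\qquad \mu=g+m_s(g)=\mathbb E[F(B)\mid B>\tau].
$$

The function $w(t)=2t(1-t)f(t)$ satisfies $w'=(1-st)f$ and vanishes at 1. Thus $w(t)=\mathbb E[(sB-1)\mathbf 1_{B>t}]$. Set $\psi=0$ on $[0,\tau]$ and

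$$
\psi(t)=\frac{\mathbb E[(F(B)-\mu)\mathbf 1_{B>t}]}{w(t)}\qquad(\tau<t<1).
$$

By the choice of $\mu$, the function $\psi$ is continuous and nonnegative. Differentiating $w\psi$ gives

$$
(st-1)\psi(t)-2t(1-t)\psi'(t)=F(t)-\mu\qquad(\tau<t<1).\tag{6}
$$

We claim that $\psi$ is nondecreasing. Fix $t\in(\tau,1)$ and consider the convex function

$$
H(b)=F(b)-\mu-\psi(t)(sb-1).
$$

The definition of $\psi$ gives $\mathbb E[H(B)\mathbf 1_{B>t}]=0$. Since $\mathbb EB=1/s$, we also have $\mathbb EH(B)=\mathbb EF(B)-\mu\le0$, and therefore $\mathbb E[H(B)\mathbf 1_{B<t}]\le0$. So $H$ is nonpositive at some point on each side of $t$, and convexity gives $H(t)\le0$. By (6), $H(t)=-2t(1-t)\psi'(t)$, which proves the claim.

Now apply Lemma 1 to $\psi(\min\{\cdot,t\})$. Its integrand is zero on $\{\rho\le\tau\}$, and by (6) it equals $G-\mu$ on $\{\tau<\rho\le t\}$. On $\{\rho>t\}$ it equals

$$
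(s\rho-1)\psi(t)\ge(st-1)\psi(t)\ge F(t)-\mu.
$$

Consequently $\mathbb E[(\min\{G,F(t)\}-\mu)\mathbf 1_{G>g}]\le0$. Let $t\to1$ and use monotone convergence. ∎

**Lemma 3.** *For $g>0$ and $0<p<h$:*

*(a) $\big(h+\frac1{2(e^g-1)}\big)^{-1}\le m_s(g)\le1/h$.*

*(b) $\mathbb E(G-g)_+\le e^{-hg}/h$, also at $g=0$. Moreover, $\mathbb P(G>g)\le e^{1-hg}$ and $\mathbb Ee^{pG}\le h/(h-p)$.*

*(c) If $h\ge1$, then $\mathbb P(hG_s>t)\ge e^{-t}/\sqrt{2\pi(t+1)}$ for all $t\ge0$.*

*Proof.* (a) The density of $G_s$ is

$$
\frac{\Gamma(h+\frac12)}{\sqrt\pi\,\Gamma(h)}\,e^{-hx}(1-e^{-x})^{-1/2}.
$$

For $x>g$, its negative logarithmic derivative lies between $h$ and $h+1/(2(e^g-1))$. In likelihood-ratio order, the overshoot therefore lies between the exponential laws with these two rates.

(b) Let $J(g)=\mathbb E(G-g)_+$. Lemma 2 and (a) give $J(0)\le1/h$ and $J'(g)=-\mathbb P(G>g)\le-hJ(g)$ almost everywhere. Hence $J(g)\le e^{-hg}/h$. For $g\ge1/h$, Markov's inequality gives $\mathbb P(G>g)\le hJ(g-1/h)\le e^{1-hg}$, and for smaller $g$ the bound is trivial. Finally,

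$$
\mathbb Ee^{pG}=1+pJ(0)+p^2\int_0^\infty e^{pg}J(g)\,dg\le\frac h{h-p}.
$$

(c) Log-convexity of $\Gamma$ gives $\Gamma(h+\frac12)/\Gamma(h)\ge\sqrt{h-\frac12}\ge\sqrt{h/2}$. Since $1-e^{-x}\le x$, the density of $hG_s$ is at least $e^{-x}/\sqrt{2\pi x}$. By Jensen's inequality, $\int_t^\infty e^{-x}x^{-1/2}dx\ge e^{-t}(t+1)^{-1/2}$. ∎

### A.3 Risk of the filtered set

Put $h_k=(D-k-1)/2$ and $h_*=(D-n)/2$. Then $h_k\ge h_*$ for $k\le n-2$, and

$$
\sum_{k=0}^{n-3}\frac1{h_k}\le2\sum_{k=0}^{n-3}\log\frac{D-k-1}{D-k-2}=2\log\frac{D-1}{D-n+1}\le\kappa.\tag{7}
$$

Let $K_t$ be the number of concepts kept before proposal $t$, and let $G^{(t)}$ be the gain of that proposal. We apply Lemmas 2 and 3 conditionally on the past.

Gains are finite almost surely, so $\varepsilon$ stays positive. Once $n-2$ concepts have been kept, any proposal either leaves the risk unchanged or makes it infinite. The filter therefore keeps at most $n-2$ concepts.

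*Proof of Theorem 1.* By (4) and Lemma 2,

$$
\begin{aligned}
\mathbb E\log\frac1{\mathcal R_{\rm out}}
&=\sum_{k=0}^{n-3}\sum_t\mathbb E\big[\mathbf 1_{K_t=k}\,(G^{(t)}-g_k)_+\big]\\
&\le\sum_{k=0}^{n-3}m_{D-k}(g_k)\sum_t\mathbb P(K_t=k,\ G^{(t)}>g_k).
\end{aligned}\tag{8}
$$

The inner sum is the probability that a $(k+1)$th concept is ever kept. It is at most 1, which proves the bound.

On the isotropic instance, $Qc$ is standard Gaussian in a $(D-k)$-dimensional space containing $Q\omega^\top$. The gain thus has exactly the law of $G_{D-k}$. Each stage has a fixed positive acceptance probability, so all stages are completed almost surely when $M=\infty$. Equality follows.

Lemma 3(a) and (7) give $\Lambda\le\kappa$, and Jensen's inequality gives $\mathbb E\,\mathcal R_{\rm out}\ge e^{-\kappa}=(1-n/D)^2$. Since $e^{g_k}-1=1/(n-k-2)$, Lemma 3(a) also gives

$$
m_{D-k}(g_k)\ge\frac2{D+n-2k-3}\ge\log\frac{D+n-2k-1}{D+n-2k-3}.
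$$

The sum over $k$ telescopes to the stated lower estimate of $\Lambda$. ∎

*Proof of Theorem 2.* Let $R_k$ be the risk after $k$ acceptances, and let $K$ be the total number of acceptances. If $R_k\le R_m$, nothing more is kept. Otherwise, for $k\le n-3$, a proposal is kept exactly when

$$
G>g_k+\beta_k,\qquad \beta_k=-\log(1-R_m/R_k)\ge R_m/R_k.
$$

Writing $O_k$ for its overshoot over this threshold,

$$
R_{k+1}=(R_k-R_m)e^{-O_k}\ge R_ke^{-O_k}-R_m.\tag{9}
$$

The threshold is determined by the past. The argument of (8), with Lemma 3(a) and (7), therefore shows that $O=\sum_{k<K}O_k$ has mean at most $\kappa$.

Let $E$ be the event that no proposal has gain above $\gamma$. By Lemma 3(b), $\mathbb P(E)\ge1-Me^{1-h_*\gamma}=1/2$.

Suppose that $E$ holds and $K\ge1$. The last acceptance shows that $R_m\le\gamma R_{K-1}$ and $R_K\ge e^{-\gamma}R_{K-1}$. Iterating (9) gives

$$
R_{K-1}\ge e^{-O}-nR_m\ge e^{-O}-n\gamma R_{K-1}.
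$$

Hence $\mathcal R_{\rm out}\ge e^{-\gamma-O}/(1+n\gamma)$ on $E$. This also holds when $K=0$. Finally, Jensen's inequality conditional on $E$ gives

$$
\mathbb E[e^{-O}\mathbf 1_E]\ge\mathbb P(E)\,e^{-\kappa/\mathbb P(E)}\ge\tfrac12e^{-2\kappa}=\tfrac12(1-n/D)^4.\qquad∎
$$

### A.4 General selection rules

*Proof of Theorem 3.* By (1), $\mathcal R\ge\varepsilon$, so it suffices to bound $\mathbb E\log(1/\varepsilon)$.

(a) Put $L=\log(M/n)$. We use the standard threshold bound for maxima [18]. The gain of the $(k+1)$th kept concept is at most

$$
\frac L{h_k}+\sum_{t:\,K_t=k}\Big(G^{(t)}-\frac L{h_k}\Big)_+.
$$

By (7), the first terms sum to at most $\kappa L$. By Lemma 3(b), each of the at most $M$ remaining terms has conditional mean at most $e^{-L}/h_*$. Together they contribute at most $n/h_*$.

(b) Let $p=(1-\eta)h_*$. Fix $n-2$ indices and add the corresponding proposals in order. Successive conditioning and Lemma 3(b) give $\mathbb E\,\varepsilon^{-p}\le\eta^{-n}$. There are at most $(eM/n)^n$ such index sets, and enlarging a smaller set cannot increase $\varepsilon$. By Jensen's inequality,

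$$
\mathbb E\max\log\frac1\varepsilon\le\frac1p\log\sum\mathbb E\,\varepsilon^{-p}\le\frac np\log\frac{eM}{\eta n},
$$

where the maximum and the sum run over these index sets. ∎

### A.5 Attainability

*Proof of Theorem 4.* At a stage $k\le n-3$, both rules keep a proposal when its gain exceeds a threshold $g$ determined by the past. Call the proposal *easy* if $h_kg\le L-\sqrt L$.

The gain has the law of $G_{D-k}$, and $h_k\ge1$. By Lemma 3(c), an easy proposal is kept with conditional probability at least

$$
p=\frac{e^{-L+\sqrt L}}{\sqrt{2\pi(L+1)}}.
$$

Fewer than $n$ proposals are kept, so the expected number of easy proposals is at most $n/p$. By Markov's inequality,

$$
\mathbb P(\text{all }M\text{ proposals are easy})\le\frac n{pM}=\sqrt{2\pi(L+1)}\,e^{-\sqrt L}=o(1/L).\tag{10}
$$

(a) The threshold is $g_k+(L-2\sqrt L)/h_k$. If $k\le n-2-D/\sqrt L$, then

$$
h_kg_k\le\frac D{2(n-k-2)}\le\frac{\sqrt L}2,
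$$

so the proposal is easy. By (10), with probability tending to 1 the rule keeps $K>n-2-D/\sqrt L=n-o(n)$ concepts. On that event,

$$
\log\frac1{\mathcal R_{\rm out}}\ge(L-2\sqrt L)\sum_{k<K}\frac1{h_k}\ge2(L-2\sqrt L)\log\frac D{D-K}=(1-o(1))\kappa L.
$$

For $L\ge4$ the left side is always nonnegative, so the lower bound also holds in expectation. Theorem 3(a) gives the matching upper bound.

(b) Each acceptance lowers the risk by more than $2/n$. Thus $k<n/2$ throughout, and $h_kg_k=O(1)$. While $R_k\ge4D/(nL)$, we have

$$
\frac{R_m}{R_k}\le\frac L{2D}\le\frac12,\qquad
\beta_k\le\frac{2R_m}{R_k}\le\frac LD,\qquad
h_k(g_k+\beta_k)\le\frac L2+O(1).
$$

For large $L$, all proposals made at such a risk are easy. By (10), $\mathbb P(\mathcal R_{\rm out}\ge4D/(nL))=o(1/L)$. Since $\mathcal R_{\rm out}\le1$, its mean is $O(1/L)$. ∎

### A.6 Noisy copies of the target

*Proof of Proposition 5.* Suppose that $k$ concepts have been kept, and let $\Sigma$ be the sum of their $a_t^2$. Then $\varepsilon=1/(1+\Sigma)>0$, so at most $n-2$ concepts are ever kept. By (1), adding a proposal with coefficient $a$ increases $1/\mathcal R$ by

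$$
\frac{n-k-2}{n-1}\Big(a^2-\frac{1+\Sigma}{n-k-2}\Big)\qquad(k\le n-3).
$$

The density of $a^2$ is proportional to $x^{-1/2}e^{-x/(2\alpha)}$. As in Lemma 3(a), its mean overshoot over any positive threshold is at most $2\alpha$. Summing as in (8),

$$
\mathbb E\frac1{\mathcal R_{\rm out}}\le1+2\alpha\sum_{k=0}^{n-3}\frac{n-k-2}{n-1}=1+\alpha(n-2).
$$

Jensen's inequality gives the first claim.

Now keep all proposals, and let $b^2=\sum_ta_t^2$. The minimum-norm predictor is unchanged by rotations of the score space, so we may rotate $(a_t)_t$ onto the first axis. Let $y\in\mathbb R^n$ be the vector of training labels. The first score then takes the training values $z=by+\xi$ with $\xi\sim N(0,I_n)$. The other $M-1$ scores are standard Gaussian, with an $n\times n$ Wishart Gram matrix $W$. The variables $b,y,\xi,W$ are independent.

For $M>n+2$, the fitted weights $\theta$ have test error $(1-b\theta_1)^2+\|\theta\|^2$, and

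$$
\|\theta\|^2=y^\top(zz^\top+W)^{-1}y\le y^\top W^{-1}y.
$$

With $q=z^\top W^{-1}z$, the Sherman–Morrison formula and the Cauchy–Schwarz inequality give

$$
1-b\theta_1=\frac{1+z^\top W^{-1}\xi}{1+q},\qquad
\frac{|z^\top W^{-1}\xi|}{1+q}\le\tfrac12(\xi^\top W^{-1}\xi)^{1/2}.
$$

Both $y^\top W^{-1}y$ and $\xi^\top W^{-1}\xi$ have mean $n/(M-n-2)$, which tends to zero. Also $W/M\to I$ and $b^2/M\to\alpha$ in probability, so $q\to\alpha\|y\|^2$ in probability. Since $1/(1+q)$ is bounded, the expected risk converges to

$$
\mathbb E(1+\alpha\chi_n^2)^{-2}\le\alpha^{-2}\,\mathbb E(\chi_n^2)^{-2}=\frac1{\alpha^2(n-2)(n-4)}.\qquad∎
$$

## B Extended Limitations

**Exact risks.** The filter is given the true risk at the probe's sample size. Cross-validation makes different decisions, and we do not analyze its errors or count the labels it needs. We report no experiments.

**Diversity.** Definition 1 is a modeling assumption that we have not tested on text embeddings. It excludes samplers with a dominant common direction, and samplers that propose a perfect concept with positive probability. The latter escape the ceiling when $M=\infty$, so an assumption on second moments alone would not suffice.

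**Scope of optimality.** Theorems 1–3 allow any number of outputs, but we prove attainability only on the isotropic instance. Theorem 3 does not cover sets of more than $n-2$ concepts, and Proposition 5 shows that such sets can outperform the filter.
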